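# An Elementary Analysis of the Polynomial-time Attack on Output Perturbation Sanitizers

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A curator who holds sensitive records may try to protect them by adding a small error to every statistic it releases. This strategy is called *output perturbation*. Dinur and Nissim [5] showed that, for subset sums of $n$ bits, errors of size $o(\sqrt n)$ give no protection. Their attacker $M$ asks about random subsets, solves a linear program, and recovers almost all of the database.

Merener [13] gave a quantitative analysis of $M$ that also covers records in $[0,1]$ and several measures of error. It rests on the Berry–Esseen theorem with an explicit constant, and on a grid of $(n+1)^n$ candidate databases.

We prove the same results, for the same attacker, from two short observations. Flipping one element of a random query shows that a fixed long error vector is unlikely to go unnoticed. And the longest error vector that does go unnoticed is a vertex of a polytope, so it is determined by at most $n$ of the queries and can be tested against the others.

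### 1.1 Related work

The original analysis [5] combines a grid with a Disqualifying Lemma based on Azuma's inequality. Merener [13], the closest earlier work, points out a conflict between constants in that argument and derives a stronger lemma from the Berry–Esseen theorem.

Dwork, McSherry and Talwar [6] obtain attacks with $O(n)$ queries that tolerate some arbitrarily wrong answers. Bun, Ullman and Vadhan [1] treat real-valued data by following an anti-concentration estimate with a concentration bound over the queries. Another route, explained in [11], reduces reconstruction to a lower bound on a least singular value. For random queries the difficulty then lies in that bound; see [15] for nearly square matrices. Adaptive queries in arbitrary unit directions are studied in [9].

Dwork and Yekhanin [7] use a different attacker, which inverts a Hadamard matrix. If one wants only the existence of some attacker and may design the queries, their computation is shorter than ours, and we do not claim to improve it. It gives no guarantee for $M$ or for random queries, which are the subject of [13].

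Both of our tools have earlier sources.

- Lemma 3 adapts the truncated test function used for concentration inequalities in Stein's method; see Chen and Shao [4] and [3, Chapter 3]. Bounds of this type go back to Littlewood, Offord and Erdős [8].
- Lemma 4 uses the conditioning idea behind sample compression [12] and the scenario approach [2]. Powell and Whitehouse [14] also study reconstruction through the radius of an error polytope. Their general bound uses nets and excludes discrete query distributions.

Our contribution is to show that these two ideas give the whole analysis of $M$. The versions we need are proved in full.

### 1.2 This work

The main result of [13] assumes property (3.1) below, which attaches a number $\rho\in(0,1)$ and a threshold $n_\epsilon$ to each accuracy $\epsilon$. It has three parts.

**(a)** [13, Corollary 9]. If $M$ makes $t$ queries to a sanitizer with perturbation $\tau$, and $n\ge n_\epsilon$, then

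$$P\big[dist(M^{A_d}(1^n),d)\ge\epsilon\Delta^n_{dist}\big]\le (n+1)^n\Big(\frac{\alpha_\epsilon+\beta_\epsilon\tau}{\sqrt n}\Big)^{t},\tag{1.1}$$

where $\alpha_\epsilon=64/\rho^3+\mu/\rho$, $\beta_\epsilon=2\mu/\rho$ and $\mu=4/\sqrt{2\pi}$.

**(b)** [13, Corollary 10]. If $\tau\in o(\sqrt n)$, then some $t\in o(n\log n)$ makes this probability at most $2^{-n}$ for large $n$.

**(c)** [13, Theorem 11]. Hence every such sanitizer causes an $\epsilon$-privacy-breach.

We prove all three without any limit theorem, net or tail bound. Part (a) comes out with smaller constants, and part (b) with $t=n+o(n)$.

### 1.3 Organization of the paper

Sections 2 and 3 recall the model, the attacker and the hypothesis on $dist$. Section 4 contains the argument, and Section 5 comments on it. The Appendix (Section 6) holds the calculation that puts our bound into the exact form (1.1).

## 2 Preliminaries

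**Notation.** Let $[n]=\{1,\dots,n\}$. For $y\in\mathbb R^n$ and $q\subseteq[n]$, write $y(q)=\sum_{i\in q}y_i$. A *random query* is a uniformly distributed subset of $[n]$.

The model is that of [5, 13]. Databases are the elements of $D^n$, which is $\{0,1\}^n$ or $[0,1]^n$. Error is measured by a nonnegative function $dist$, whose largest value in dimension $n$ is $\Delta^n_{dist}$.

**Definition 1.** An *assembled sanitizer with perturbation* $\tau:\mathbb N\to\mathbb R_{>0}$ is a family $A$ of real functions $A_d$, one for each $n$ and each $d\in D^n$, such that $|A_d(q)-d(q)|\le\tau(n)$ for all $q\subseteq[n]$. The function $\tau$ is public.

**Definition 2.** The sanitizer $A$ causes an *$\epsilon$-privacy-breach* if, for some randomized polynomial-time oracle algorithm $M$, the quantity

$$\sup_{d\in D^n}P\big[dist(M^{A_d}(1^n),d)\ge\epsilon\Delta^n_{dist}\big]$$

tends to zero faster than every inverse power of $n$.

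On the event in this display we say that $M$ *fails*. The event shrinks as $\epsilon$ grows, so it is enough to treat $\epsilon\in(0,1)$. We abbreviate $\tau(n)$ to $\tau$.

## 3 The attacker and the $dist$ function

**Algorithm $M$**, with $t=t(n)$ queries.

1. Draw independent random queries $q_1,\dots,q_t$.
2. Find any $c\in[0,1]^n$ with $|c(q_j)-A_d(q_j)|\le\tau$ for all $j\in[t]$.
3. Output $c'$, a nearest point to $c$ in $D^n$.

The linear program in step 2 is feasible because $d$ satisfies it. Our bounds hold whichever solution is returned.

### 3.1 Binary Databases

Here $c'$ rounds each coordinate of $c$ to $0$ or $1$. The function $dist$ is the Hamming distance, and $\Delta^n_{dist}=n$.

### 3.2 Real-valued Databases

Here $c'=c$. The choices of $dist(x,y)$ considered in [13] are $\|x-y\|_1$, $\|x-y\|_2$, and $|\{i:|x_i-y_i|\ge\gamma\}|$ for a fixed $\gamma\in(0,1)$. Their largest values are $n$, $\sqrt n$ and $n$.

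### 3.3 A common property

Let $\hat c\in[0,1]^n$ be obtained by rounding each coordinate of $c$ to a nearest multiple of $1/n$, with ties rounded down. Merener's hypothesis is that for every $\epsilon\in(0,1)$ there are $\rho\in(0,1)$ and $n_\epsilon$ such that, for all $n\ge n_\epsilon$, $c\in[0,1]^n$ and $d\in D^n$,

$$dist(c',d)\ge\epsilon\Delta^n_{dist}\ \Longrightarrow\ \|\hat c-d\|_2\ge\rho\sqrt n.\tag{3.1}$$

We keep $\hat c$ only in order to have the same hypothesis. All we use about this point of $[0,1]^n$ is that $|\hat c_i-c_i|\le\frac1{2n}$.

As observed in [13], the four examples satisfy (3.1). For the two norms, the premise gives $\|c-d\|_2\ge\epsilon\sqrt n$, so $\rho=\epsilon/2$ works when $n\ge1/\epsilon$. For the two counting functions, it gives at least $\epsilon n$ coordinates with $|\hat c_i-d_i|\ge\gamma-\frac1{2n}$, where $\gamma=\frac12$ in the binary case. So $\rho=\gamma\sqrt\epsilon/2$ works when $n\ge1/\gamma$, and in the binary case $\rho=\sqrt\epsilon/3$ works when $n\ge3$.

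## 4 Results

We start with one vector and one query.

**Lemma 3.** *Let $y\in[-1,1]^n$ be nonzero, let $r\ge0$, and let $q$ be a random query. Then*

$$P\big[|y(q)|\le r\big]\le\frac{2(r+1)}{\|y\|_2}.$$

*Proof.* Put $S=y(q)$. Let $X_i=y_i$ if $i\in q$ and $X_i=-y_i$ otherwise, and put $W=\sum_iX_i$. Let $f(x)$ be the point of $[-r-1,r+1]$ nearest to $x$.

Flipping the membership of $i$ preserves the distribution of $q$ and sends $(X_i,S)$ to $(-X_i,S-X_i)$. Therefore

$$2E[X_if(S)]=E\big[X_i\big(f(S)-f(S-X_i)\big)\big]\ge y_i^2\,P[|S|\le r].$$

Indeed, the quantity inside the middle expectation is nonnegative because $f$ is nondecreasing, and it equals $y_i^2$ when $|S|\le r$. Summing over $i$ gives

$$\|y\|_2^2\,P[|S|\le r]\le2E[Wf(S)]\le2(r+1)\,E|W|.\tag{4.1}$$

Finally, $E|W|\le(E[W^2])^{1/2}=\|y\|_2$. □

To handle all vectors at once, consider those that pass all $t$ queries:

$$K_r=\{y\in[-1,1]^n:\ |y(q_j)|\le r\ \text{ for all } j\in[t]\}.$$

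Given $R>0$, call $y$ *long* if $y\in[-1,1]^n$ and $\|y\|_2\ge R$.

**Lemma 4.** *Let $t\ge n$ and $r\ge0$. If $p>0$ satisfies $P[|y(q)|\le r]\le p$ for every long $y$, then*

$$P[K_r\text{ contains a long vector}]\le\binom{2t+2n}{n}p^{\,t-n}.$$

*Proof.* The nonempty compact set $K_r$ is defined by $2t+2n$ linear inequalities, which we label before drawing the queries. A point $y\in K_r$ of largest norm is the unique solution of some $n$ of them, read as equations. Otherwise the inequalities tight at $y$ would have rank less than $n$. Then $y\pm z\in K_r$ for some $z\ne0$, and one of these two points would have larger norm.

Fix a set $B$ of $n$ labels. Set aside $t-n$ queries whose indices do not occur in $B$, and condition on the other $n$. This fixes the equations of $B$. If they have a unique solution and it is long, it passes the $t-n$ independent queries set aside with probability at most $p^{t-n}$. A union bound over $B$ finishes the proof. □

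**Corollary 5.** *Assume (3.1), and let $A$ have perturbation $\tau$. For all $\epsilon\in(0,1)$, $n\ge n_\epsilon$, $d\in D^n$ and $t\ge n$,*

$$P[M\text{ fails}]\le\binom{2t+2n}{n}\Big(\frac{4(\tau+1)}{\rho\sqrt n}\Big)^{t-n}.\tag{4.2}$$

*Proof.* Take $r=2\tau+1$ and $R=\rho\sqrt n$. Both $c(q_j)$ and $d(q_j)$ are within $\tau$ of $A_d(q_j)$, and $|\hat c(q_j)-c(q_j)|\le\frac12$. Thus $\hat c-d\in K_r$. If $M$ fails, this vector is long by (3.1). Apply Lemma 4 with the value $p=2(r+1)/R$ given by Lemma 3. □

The same argument yields part (a). The calculation is in the Appendix, and Theorem 7 does not depend on it.

**Corollary 6.** *Assume (3.1), and let $A$ have perturbation $\tau$. For all $\epsilon\in(0,1)$, $n\ge n_\epsilon$, $d\in D^n$ and $t\ge1$,*

$$P[M\text{ fails}]\le n^n\Big(\frac{7+\mu+2\mu\tau}{\rho\sqrt n}\Big)^t.$$

*Since $7/\rho\le64/\rho^3$, inequality (1.1) follows.*

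**Remark 1.** For polynomially bounded $t$, the algorithm $M$ runs in polynomial time in the same sense as in [13]. The constraint matrix in step 2 has entries in $\{0,\pm1\}$. Tardos's algorithm [16] solves such a program in a number of arithmetic operations polynomial in the dimensions of the matrix.

**Theorem 7.** *Assume (3.1), let $\epsilon>0$, and let $A$ have perturbation $\tau\in o(\sqrt n)$. For all sufficiently large $n$ and all $d\in D^n$, the attacker $M$ with $t=2n$ satisfies*

$$P\big[dist(M^{A_d}(1^n),d)\ge\epsilon\Delta^n_{dist}\big]\le2^{-n}.$$

*The same holds for some $t=n+o(n)$. In particular, $A$ causes an $\epsilon$-privacy-breach.*

*Proof.* We may assume $\epsilon<1$. The number $p=4(\tau+1)/(\rho\sqrt n)$ tends to $0$, so eventually $p\le2^{-7}$. For any integer $t$ with

$$n+\frac{7n}{\log_2(1/p)}\le t\le2n,$$

the right side of (4.2) is at most $2^{6n}\cdot2^{-7n}=2^{-n}$. This range contains $2n$, and its least integer is $n+o(n)$. Remark 1 gives the last assertion. □

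## 5 Concluding remarks

**Comparison with the earlier proof.** The main saving is Lemma 3, which replaces the Berry–Esseen theorem and the estimates derived from it in [13]. The attack needs only an upper bound on the mass of one interval, and (4.1) supplies it without approximating a distribution function. Lemma 4 is about as long as the grid argument it replaces. For $t\le2n$ it examines at most $64^n$ candidates instead of $(n+1)^n$, which removes the logarithm from the number of queries.

**A statement without rounding.** Every solution of the linear program satisfies $c-d\in K_{2\tau}$. Apply the two lemmas with $t=2n$, $r=2\tau$, $R=256(2\tau+1)$ and $p=2^{-7}$. With probability at least $1-2^{-n}$, every solution then satisfies

$$\|c-d\|_2<256(2\tau+1).$$

This holds for all $n$ and $\tau$, and involves neither $\hat c$ nor (3.1).

**Uniformity.** The set $K_r$ depends on neither the database nor the answers. So one good draw of queries works for all databases and all sanitizers with perturbation $\tau$, including those that see every query before answering.

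## 6 Appendix

To obtain the constant $\mu=2\sqrt{2/\pi}\approx1.6$ in place of the $2$ in Lemma 3, we sharpen the last line of its proof. The integral formula used here is familiar from Haagerup's work on Khintchine's inequality [10].

**Lemma 8.** *Under the assumptions of Lemma 3, $P[|y(q)|\le r]\le(\mu r+4)/\|y\|_2$.*

*Proof.* Put $\sigma=\|y\|_2$. We may assume $r+1\le\sigma$, since otherwise the bound exceeds $1$. The identity $|w|=\frac2\pi\int_0^\infty(1-\cos uw)\,u^{-2}du$ and the independence of the $X_i$ give

$$E|W|=\frac2\pi\int_0^\infty\Big(1-\prod_i\cos(uy_i)\Big)\frac{du}{u^2}.$$

For $0<u<\pi/2$, substitute $v=\tan u$. Convexity of the tangent gives $|\tan(uy_i)|\le|y_i|v$, so

$$\cos(uy_i)=\big(1+\tan^2(uy_i)\big)^{-1/2}\ge e^{-y_i^2v^2/2}.$$

Also $du/u^2\le du/\sin^2u=dv/v^2$. Hence

$$E|W|\le\frac2\pi\int_0^\infty\frac{1-e^{-\sigma^2v^2/2}}{v^2}\,dv+\frac2\pi\int_{\pi/2}^\infty\frac{2\,du}{u^2}=\frac{\mu\sigma}{2}+\frac8{\pi^2},$$

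where the first integral equals $\sigma\sqrt{\pi/2}$ by integration by parts. Since $8/\pi^2<1$, inequality (4.1) yields

$$P[|y(q)|\le r]\le\frac{\mu(r+1)}{\sigma}+\frac{2(r+1)}{\sigma^2}\le\frac{\mu r+4}{\sigma}.\qquad\square$$

*Proof of Corollary 6.* Put $r=2\tau+1$, $x=1/\sqrt n$ and $p=(\mu r+4)/(\rho\sqrt n)$, so that $p\ge4x$. As $\rho<1$, it suffices to prove $P[M\text{ fails}]\le n^n(p+3x)^t$. This bound is at least $1$ if $p\ge1$ or $t<n$, so assume $p<1$ and $t\ge n$.

Run the proof of Corollary 5 with Lemma 8 in place of Lemma 3. The binomial theorem gives $\binom{2t+2n}{n}x^n\le(1+x)^{2t+2n}$, and therefore

$$P[M\text{ fails}]\le\binom{2t+2n}{n}p^{\,t-n}\le\Big(\frac{(1+x)^2}{xp}\Big)^n\big((1+x)^2p\big)^t\le n^n(p+3x)^t.$$

The last step uses $(1+x)^2\le1+3x\le4$, $xp\ge4/n$ and $p<1$. □
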